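\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}

\title{Well-Posedness of Nonlocal BSDEs\\ in Dynamic Mean-Variance Asset Allocation\\[4pt]
\large A Common-Horizon Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei, Pun and Tang describe the hedging demand of a time-consistent mean-variance (MV) investor by a nonlocal backward stochastic differential equation (BSDE). This is a continuum of coupled BSDEs, each with its own terminal time. Their main theorem gives well-posedness in an exponentially weighted space over a Brownian filtration. It assumes a stochastically Lipschitz generator, weighted square-integrable data that are continuous in the terminal time, and a large enough exponent in the weight. We give a short, self-contained proof. Each solution is continued past its terminal time by letting it decay like the inverse of the weight. The system then becomes a contraction on the continuous curves in one Banach space. The proof uses no It\^o formula, no stopping times and no earlier result on BSDEs. It yields the whole theorem, with a smaller lower bound on the exponent.
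\end{abstract}

\section{Introduction}\label{sec:intro}

The mean-variance (MV) criterion of Markowitz \cite{Mar} is time-inconsistent in a dynamic market: a plan that is optimal today need not be optimal tomorrow. Following Strotz \cite{Str}, one looks instead for an equilibrium among the investor's successive selves. Basak and Chabakauri \cite{BC} computed such policies in incomplete markets, and Bj\"ork, Khapko and Murgoci \cite{BKM} developed a general continuous-time framework.

Lei, Pun and Tang \cite{LPT} let the investor evaluate her wealth at every future date $\tau$. Each date contributes a backward stochastic differential equation (BSDE) on $[0,\tau]$, and the equations interact through an integral over $\tau$. Since the Sharpe ratio is random and unbounded, so are their Lipschitz coefficients. The main theorem of \cite{LPT}, in its Section~3.3, is the existence and uniqueness of solutions for a general class of such \emph{nonlocal BSDEs}.

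The proof in \cite{LPT} is the only one that we know of. It splits the generator into seven terms and estimates them three times, for square integrability, for a weighted supremum and for a weighted energy. The energy bound uses stopping times and an a priori estimate of Li, Lai and Fan \cite{LLF}. Continuity in $\tau$ is then obtained by comparing equations on different intervals, through a stability theorem of \cite{LLF}. A further estimate gives the contraction. Related theories do not directly cover the system. For a single BSDE with stochastic Lipschitz coefficients, weighted spaces go back to \cite{EH,BK}; see \cite{ZLHF} for recent results. The coupled families in \cite{Ham,HP,LP} share one terminal time and have deterministic Lipschitz constants.

Our contribution is a shorter proof, based on three simplifications. First, we move all the equations to $[0,T]$. If $w$ is the weight and $\xi^\tau$ the terminal value, we continue the solution by
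\[
Y^\tau_s=\frac{w_\tau}{w_s}\,\xi^\tau,\qquad Z^\tau_s=0,\qquad s>\tau .
\]
The continued data are pathwise continuous in $\tau$ and have a square-integrable bound. Regularity in $\tau$ therefore follows from dominated convergence. Second, we estimate one linear operator instead of the separate terms of the generator. A single identity for this operator gives both its boundedness and the contraction constant. Third, the nonlocal term is estimated just once, by Minkowski's inequality. With $c$ a bound for the integral kernels, the argument works for every weight exponent $\beta>1+(2+cT)^2$. The condition in \cite{LPT} forces $\beta>12\max\{c^2T^2,1\}$.

Several ingredients are borrowed. The equation, the weights and the plan of freezing the generator and iterating are those of \cite{LPT}, in the tradition of \cite{PP}. Reading $(Y,Z)$ off a process with adapted increments is the viewpoint of Liang, Lyons and Qian \cite{LLQ}; see also \cite{CN}. Weighted estimates based on conditional expectations and Fubini's theorem appear in El Karoui and Huang \cite{EH} and in Papapantoleon, Possama\"i and Saplaouras \cite{PPS}. Families of BSDEs are treated as continuous curves in \cite{Ham,HP}. Continuing a solution by a \emph{constant} is customary for random horizons \cite{DP}. That choice fails here, because the hypotheses do not control $\E[w_T|\xi^\tau|^2]$.

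Section~\ref{sec:form} sets out the equation, the assumptions and the spaces. Section~\ref{sec:wp} states two lemmas and the well-posedness theorem, and recovers the theorem of \cite{LPT} from it. Section~\ref{sec:ckls} treats the stochastic-volatility application of \cite{LPT}. Section~\ref{sec:con} concludes, and the appendix contains all proofs.

\section{Formulation of Nonlocal BSDEs}\label{sec:form}

Fix $T>0$. Let $B$ be an $n$-dimensional Brownian motion and $\{\F_t\}$ its augmented filtration. We write $x=(y,z)\in\R^d\times\R^{d\times n}$, and $\bx=(x_1,x_2,x_3)$ for a triple of such pairs. The generator $h(\tau,s,\bx)\in\R^d$ is defined for $0\le s\le\tau\le T$ and is progressively measurable for fixed $(\tau,\bx)$. The kernels $\phi,\varphi$ are real Borel functions with $|\phi|,|\varphi|\le c$. The unknown is a family $x=\{x^\tau\}_{\tau\in[0,T]}$ of pairs $x^\tau=(Y^\tau,Z^\tau)$, and the equation is
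\begin{equation}\label{eq:main}
Y^\tau_t=\xi^\tau+\int_t^\tau h\big(\tau,s,x^\tau_s,(\I x)_s,x^T_s\big)\,ds-\int_t^\tau Z^\tau_s\,dB_s,\qquad 0\le t\le\tau\le T,
\end{equation}
where
\[
(\I x)_s:=\Big(\int_s^T\phi(s,r)Y^r_s\,dr,\ \int_s^T\varphi(s,r)Z^r_s\,dr\Big).
\]

Throughout, $\beta>1$, the process $a\ge0$ is progressively measurable with $\int_0^Ta_s\,ds<\infty$ a.s., and
\[
w_t:=\exp\Big(\beta\int_0^ta_s\,ds\Big).
\]
We make three assumptions, in which $u,v,m$ are nonnegative progressively measurable processes.
\begin{itemize}
\item[(A1)] $|h(\tau,s,\bx)-h(\tau,s,\bx')|\le u_s\sum_i|y_i-y_i'|+v_s\sum_i|z_i-z_i'|$, and $u+v^2\le a$.
\item[(A2)] The map $\tau\mapsto h(\tau,s,\bx)$ is continuous on $[s,T]$, and $|h(\tau,s,\mathbf 0)|\le m_s$, where $\E\big[(\int_0^T\sqrt{w_s}\,m_s\,ds)^2\big]<\infty$.
\item[(A3)] The process $\tau\mapsto\xi^\tau$ is continuous and adapted, and $\E\big[\sup_\tau w_\tau|\xi^\tau|^2\big]<\infty$.
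\end{itemize}

For a progressively measurable pair $x=(Y,Z)$ on $[0,\tau]$, set
\[
\|x\|_\tau^2:=\E\int_0^\tau w_s\big(a_s|Y_s|^2+|Z_s|^2\big)ds,\qquad
\|x\|_{*,\tau}^2:=\E\sup_{s\le\tau}w_s|Y_s|^2 .
\]
The second quantity is used only for continuous $Y$. We omit the index $\tau$ when $\tau=T$. Three spaces are needed.
\begin{enumerate}
\item $\B$ is the Banach space of pairs on $[0,T]$ with $Y$ continuous and $\|x\|+\|x\|_*<\infty$.
\item $\M^b$ consists of the jointly measurable families $\{x^\tau\}$, with $x^\tau$ defined on $[0,\tau]$ and $Y^\tau$ continuous, such that $\sup_\tau(\|x^\tau\|_\tau+\|x^\tau\|_{*,\tau})<\infty$.
\item $\M^c$ consists of the families in $\M^b$ for which $\|(Y^\tau,0)\|_\tau$, $\|(0,Z^\tau)\|_\tau$ and $\|x^\tau\|_{*,\tau}$ are continuous functions of $\tau$. This is the solution space $\M^c_T(\beta,a_\cdot)$ of \cite{LPT}.
\end{enumerate}
Joint measurability refers to the product of the Borel $\sigma$-field in $\tau$ and the progressive $\sigma$-field. It gives $\I x$ its meaning and is implicit in \cite{LPT}. Since $w\ge1$, Fubini's theorem shows that for $x\in\M^b$ the integrals in $\I x$ converge absolutely $d\mathbb P\otimes ds$-a.e.

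\begin{definition}
A family $x\in\M^b$ is a \emph{solution} if, for each $\tau$, almost surely \eqref{eq:main} holds for all $t\le\tau$. Two solutions are identified if, for each $\tau$, their $Y^\tau$ are indistinguishable and their $Z^\tau$ agree $d\mathbb P\otimes ds$-a.e.
\end{definition}

\section{Common-Horizon Analysis: Well-Posedness and MV Problems}

\subsection{Well-Posedness on a Common Horizon}\label{sec:wp}

Let $\nu$ be the random measure $\nu(dt):=\delta_0(dt)+\beta a_tw_t\,dt$ on $[0,T]$, so that $\nu([0,t])=w_t$. For a continuous path $X$ and an integrable path $f$, put
\[
N(X):=\Big(\int_{[0,T]}\ \sup_{t\le s\le T}|X_s|^2\,\nu(dt)\Big)^{1/2},\qquad (Jf)_t:=\int_t^Tf_s\,ds .
\]
For each $\omega$, $N$ is a norm, and its definition gives
\begin{equation}\label{eq:N}
\max\Big\{\sup_tw_t|X_t|^2,\ \int|X|^2d\nu\Big\}\le N(X)^2\le w_T\sup_t|X_t|^2 .
\end{equation}
Let $\mathcal X$ be the vector space of continuous $\R^d$-valued processes $X$ such that $X_0$ is $\F_T$-measurable, $X-X_0$ is adapted, and $\E[N(X)^2]<\infty$. One should think of $X_t$ as a terminal value plus the drift still to come after time $t$. The first lemma is linear and contains all the martingale estimates.

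\begin{lemma}\label{lem:lin}
\begin{enumerate}
\item[(i)] For $X\in\mathcal X$ there is a unique $\Pi X=(Y,Z)\in\B$ such that
\begin{equation}\label{eq:dec}
X_t=Y_t+\int_t^TZ_s\,dB_s,\qquad 0\le t\le T.
\end{equation}
The map $\Pi$ is linear, $\|\Pi X\|^2\le\E[N(X)^2]$, and $\|\Pi X\|_*^2\le4\E[N(X)^2]$.
\item[(ii)] If $|f|\le m+\sqrt a\,g$ with $m,g\ge0$, then, on every path for which the right side is finite,
\[
N(Jf)\le\int_0^T\sqrt{w_s}\,m_s\,ds+2\Big(\int_0^Tw_sg_s^2\,ds\Big)^{1/2}.
\]
\item[(iii)] If $f$ is progressively measurable, $|f|\le\sqrt a\,g$ and $G:=(\E\int_0^Tw_sg_s^2\,ds)^{1/2}<\infty$, then $Jf\in\mathcal X$ and
\[
\|\Pi Jf\|\le\frac{G}{\sqrt{\beta-1}},\qquad\|\Pi Jf\|_*\le4G .
\]
\end{enumerate}
\end{lemma}

Next we freeze the arguments of the generator. Call $\bx=(x_1,x_2,x_3)$ an \emph{input} if each $x_i$ is a progressively measurable pair on $[0,T]$ with $\|x_i\|<\infty$. Consider the frozen BSDE together with the continuation rule:
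\begin{align}
Y_t&=\xi^\tau+\int_t^\tau h(\tau,s,\bx_s)\,ds-\int_t^\tau Z_s\,dB_s, &&0\le t\le\tau,\label{eq:frozen}\\
(Y_t,Z_t)&=\Big(\frac{w_\tau}{w_t}\,\xi^\tau,\ 0\Big), &&\tau<t\le T.\label{eq:ext}
\end{align}

\begin{lemma}\label{lem:frozen}
Assume \textup{(A1)--(A3)}. For every $\tau$ and every input $\bx$, the system \eqref{eq:frozen}--\eqref{eq:ext} has a unique solution $\Psi(\tau,\bx)\in\B$. The map $\tau\mapsto\Psi(\tau,\bx)$ is continuous into $\B$. For two inputs, with $D:=\sum_i\|x_i-x_i'\|$,
\begin{equation}\label{eq:lip}
\|\Psi(\tau,\bx)-\Psi(\tau,\bx')\|\le\frac{D}{\sqrt{\beta-1}},\qquad
\|\Psi(\tau,\bx)-\Psi(\tau,\bx')\|_*\le4D .
\end{equation}
\end{lemma}

The continuation does not affect $\I x$, which involves $x^r_s$ only for $s\le r$. Equation \eqref{eq:main} thus becomes
\[
x^\tau=\Psi(\tau,x^\tau,\I x,x^T),\qquad\tau\in[0,T].
\]
The three arguments contribute the factors $1$, $cT$ and $1$ to the Lipschitz constant, which explains the condition below.

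\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)} and
\begin{equation}\label{eq:beta}
\beta>1+(2+cT)^2 .
\end{equation}
Then \eqref{eq:main} has a solution in $\M^c$, and it is the only solution in $\M^b$. When continued by \eqref{eq:ext}, it belongs to $C([0,T];\B)$.
\end{theorem}

The theorem of Lei, Pun and Tang is the following special case.

\begin{corollary}[{\cite[Section 3.3]{LPT}}]\label{cor:LPT}
Let $a=u+v^2+l^2+k^2$, where $u,v,l,k$ are nonnegative and progressively measurable, and let $\E[w_T]<\infty$. Assume \textup{(A1)}, \textup{(A3)}, and $\sup_\tau\E\big[(\int_0^\tau\sqrt{w_s}\,|h(\tau,s,\mathbf 0)|\,ds)^2\big]<\infty$. Assume also that
\begin{equation}\label{eq:mod}
|h(\tau,s,\bx)-h(\tau',s,\bx)|\le\theta(|\tau-\tau'|)\Big(l_s+k_s\sum_i|y_i|+\sum_i|z_i|\Big),\qquad s\le\tau\wedge\tau',
\end{equation}
for a continuous increasing function $\theta$ with $\theta(0)=0$. If
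\begin{equation}\label{eq:betaLPT}
\frac{12M}{\beta}+\frac{24M}{\beta^2}<1,\qquad M:=\max\{c^2T^2,1\},
\end{equation}
then \eqref{eq:main} has a unique solution in $\M^c$.
\end{corollary}

\subsection{MV Problems with a CKLS Factor}\label{sec:ckls}

This subsection plays no part in the proof of Theorem~\ref{thm:main}. It shows that the application in \cite[Section 3.4]{LPT} inherits the weaker condition \eqref{eq:beta}.

Take $d=n=1$, $p\in[0,1]$ and $\kappa:=1-p$. Let $R$ be a continuous adapted solution of the Chan--Karolyi--Longstaff--Sanders (CKLS) equation
\[
dR_s=(a_0-bR_s)\,ds+\sigma R_s^p\,dB_s,
\]
with real constants $a_0,b,\sigma$, and with $R\ge0$ if $p>0$. The stock has Sharpe ratio $\delta R^\kappa$, and its noise has correlation $\varrho$ with $B$. The investor has risk aversion $\gamma>0$, a bounded Borel weight $\rho(s)$ on expected wealth, and a Borel ratio of discount factors $0\le\lambda(s,r)\le c$. Put $L(s):=1+\int_s^T\lambda(s,r)\,dr$. The hedging demand derived in \cite{LPT} is expressed through the solution of
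\begin{equation}\label{eq:mv}
dY^\tau_s=\Big(-\frac{\delta^2\rho(s)}{\gamma}R_s^{2\kappa}+\frac{\varrho\delta R^\kappa_s}{L(s)}\Big[\int_s^T\lambda(s,r)Z^r_s\,dr+Z^T_s\Big]\Big)ds+Z^\tau_s\,dB_s,\qquad Y^\tau_\tau=0 .
\end{equation}
We consider only the solvability of \eqref{eq:mv}, and do not revisit the derivation of the policy.

\begin{corollary}\label{cor:ckls}
In this setting, let $a_s:=\varrho^2\delta^2R_s^{2\kappa}/L(s)^2$ and $\ell(t):=2\kappa^2\sigma^2\int_0^te^{-2b\kappa s}ds$. If $\beta$ satisfies \eqref{eq:beta} and
\begin{equation}\label{eq:ckls}
\beta\varrho^2\delta^2T\,\ell(T)<1,
\end{equation}
then \eqref{eq:mv} has a unique solution in $\M^c$.
\end{corollary}

For $b\kappa\sigma\neq0$, condition \eqref{eq:ckls} reads $\beta\varrho^2\delta^2T<b/\big(\sigma^2\kappa(1-e^{-2b\kappa T})\big)$. This is the moment condition of \cite{LPT}, where it is attributed to Aly.

\section{Concluding Remarks}\label{sec:con}

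On a common horizon, the nonlocal BSDE is a fixed-point equation for a continuous curve. Beyond measure theory, solving it takes the martingale representation theorem, the It\^o isometry, Doob's $L^2$ inequality and Banach's fixed-point theorem. The exponential moment $\E[w_T]<\infty$ and the modulus \eqref{eq:mod} serve only to verify (A2). For $cT\le1$, the lower bound on $\beta$ falls from $6+\sqrt{60}\approx13.75$ to at most $10$. As $cT\to\infty$, the ratio of the two bounds tends to $12$. We do not claim that \eqref{eq:beta} is optimal. The system for state-dependent risk aversion at the end of \cite{LPT} does not satisfy (A1) and is not covered here.

\appendix
\section{Proofs of the Results}

Integrals without limits are over $[0,T]$.

\begin{proof}[Proof of Lemma \ref{lem:lin}]
(i) By \eqref{eq:N}, each $X_t$ is square integrable. At $t=0$, equation \eqref{eq:dec} forces $Z$ to be the integrand in the martingale representation $X_0=\E[X_0]+\int Z\,dB$. It then forces
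\[
Y_t=(X_t-X_0)+\E[X_0]+\int_0^tZ_s\,dB_s .
\]
This process is continuous and adapted, and the pair satisfies \eqref{eq:dec}. In particular $Y_t=\E[X_t|\F_t]$, so $\sqrt{w_t}\,|Y_t|\le\E[N(X)|\F_t]$ by \eqref{eq:N}. Doob's inequality gives the bound on $\|\Pi X\|_*$.

By the It\^o isometry,
\[
|Y_t|^2+\E\Big[\int_t^T|Z_s|^2ds\,\Big|\,\F_t\Big]=\E\big[|X_t|^2\,\big|\,\F_t\big].
\]
Integrate against $\nu(dt)$ and take expectations. All terms are nonnegative, the density $\beta a_tw_t$ is $\F_t$-measurable, and $\nu([0,s])=w_s$. Tonelli's theorem therefore gives
\begin{equation}\label{eq:iso}
|Y_0|^2+\E\int w\big(\beta a|Y|^2+|Z|^2\big)ds=\E\int|X|^2d\nu .
\end{equation}
Since $\beta>1$, this and \eqref{eq:N} give the bound on $\|\Pi X\|$.

(ii) The paths $Jm$ and $H:=J(\sqrt a\,g)$ are finite and nonincreasing, and $|Jf|\le Jm+H$. Hence $N(Jf)\le\|Jm\|_{L^2(\nu)}+\|H\|_{L^2(\nu)}$. Since $Jm=\int m_s\mathbf 1_{[0,s]}\,ds$, Minkowski's inequality gives $\|Jm\|_{L^2(\nu)}\le\int\sqrt w\,m\,ds$. For any integrable path $f$, ordinary integration by parts gives
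\begin{equation}\label{eq:parts}
\int|Jf|^2d\nu=2\int w\,(Jf)\cdot f\,ds .
\end{equation}
As in the usual proof of Hardy's inequality, apply this to $\sqrt a\,g$ and use Cauchy--Schwarz, with $wa\,ds\le d\nu$:
\[
\|H\|_{L^2(\nu)}^2=2\int wH\sqrt a\,g\,ds\le2\,\|H\|_{L^2(\nu)}\Big(\int wg^2ds\Big)^{1/2}.
\]
The left side is finite, so (ii) follows.

(iii) Let $X=Jf$. Part (ii) with $m=0$ gives $\E[N(X)^2]\le4G^2$. Thus $X\in\mathcal X$, and $\|\Pi X\|_*\le4G$ by (i). By \eqref{eq:iso} and \eqref{eq:parts},
\begin{align*}
\E\int w\big(\beta a|Y|^2+|Z|^2\big)ds&\le2\,\E\int w\,X\cdot f\,ds=2\,\E\int w\,Y\cdot f\,ds\\
&\le(\beta-1)\,\E\int wa|Y|^2ds+\frac{G^2}{\beta-1}.
\end{align*}
The equality comes from conditioning on $\F_s$, which is allowed because $2w|X||f|\le wa|X|^2+wg^2$ is integrable. The last step is Young's inequality. Subtracting the finite term in $Y$ leaves $\|\Pi X\|^2\le G^2/(\beta-1)$.
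\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frozen}]
Write $|(y,z)|_s:=(a_s|y|^2+|z|^2)^{1/2}$. By Cauchy--Schwarz, $u|y|+v|z|\le(u+v^2)^{1/2}(u|y|^2+|z|^2)^{1/2}$. So (A1) implies
\begin{equation}\label{eq:h}
|h(\tau,s,\bx)-h(\tau,s,\bx')|\le\sqrt{a_s}\,\sum_i|x_i-x_i'|_s .
\end{equation}

\noindent\textbf{(Solvability)} Fix an input $\bx$ and define, on $[0,T]$,
\[
X^\tau:=\chi^\tau+Jf^\tau,\qquad\chi^\tau_t:=\frac{w_\tau}{w_{t\vee\tau}}\,\xi^\tau,\qquad f^\tau_s:=\mathbf 1_{\{s\le\tau\}}h(\tau,s,\bx_s).
\]
The path $|\chi^\tau|$ is nonincreasing, so
\[
N(\chi^\tau)^2=|\xi^\tau|^2\Big(w_\tau+w_\tau^2\int_\tau^T\frac{dw_t}{w_t^2}\Big)\le2w_\tau|\xi^\tau|^2 .
\]
By (A2) and \eqref{eq:h}, $|f^\tau|\le m+\sqrt a\,g$, where $g_s:=\sum_i|x_{i,s}|_s$ satisfies $(\E\int wg^2ds)^{1/2}\le\sum_i\|x_i\|$. Lemma~\ref{lem:lin}(ii) now gives, for all $\tau$,
\begin{equation}\label{eq:dom}
N(X^\tau)\le\sup_r\sqrt{2w_r}\,|\xi^r|+\int\sqrt w\,m\,ds+2\Big(\int wg^2ds\Big)^{1/2}.
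\end{equation}
The right side is square integrable and does not depend on $\tau$. The process $X^\tau-X^\tau_0$ is adapted, because $\chi^\tau$ is constant up to time $\tau$. Hence $X^\tau\in\mathcal X$, and we set $\Psi(\tau,\bx):=\Pi X^\tau=(Y,Z)$.

For $t\ge\tau$, the variable $X^\tau_t=\xi^\tau w_\tau/w_t$ is $\F_t$-measurable. Thus $Y_t=X^\tau_t$ and $\int_\tau^TZ\,dB=0$, which is \eqref{eq:ext}. For $t\le\tau$, equation \eqref{eq:dec} then reads \eqref{eq:frozen}. Conversely, \eqref{eq:frozen} and \eqref{eq:ext} together imply \eqref{eq:dec} for $X^\tau$, so the solution is unique.

\medskip\noindent\textbf{(Continuity in $\tau$)} Let $\tau_j\to\tau$, and argue first pathwise. The function $(\tau,t)\mapsto\chi^\tau_t$ is continuous on $[0,T]^2$. Also $f^{\tau_j}_s\to f^\tau_s$ for $s\ne\tau$, under the integrable bound $m+\sqrt a\,g$. So $X^{\tau_j}\to X^\tau$ uniformly, and $N(X^{\tau_j}-X^\tau)\to0$ by \eqref{eq:N}. By \eqref{eq:dom} and dominated convergence, $\E[N(X^{\tau_j}-X^\tau)^2]\to0$. Lemma~\ref{lem:lin}(i) gives $\Psi(\tau_j,\bx)\to\Psi(\tau,\bx)$ in $\B$.

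\medskip\noindent\textbf{(Dependence on the input)} We have $\Psi(\tau,\bx)-\Psi(\tau,\bx')=\Pi Jf$, where $|f_s|\le\sqrt{a_s}\sum_i|x_{i,s}-x'_{i,s}|_s$ by \eqref{eq:h}. Lemma~\ref{lem:lin}(iii) applies with $G\le D$ and gives \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:beta}, we can choose $\varepsilon>0$ with
\[
q:=(2+cT)\big((\beta-1)^{-1/2}+4\varepsilon\big)<1 .
\]
Give $\B$ the equivalent norm $\|x\|_\B:=\|x\|+\varepsilon\|x\|_*$.

\medskip\noindent\textbf{(Contraction)} Let $x=\{x^\tau\}$ be a bounded, jointly measurable family in $\B$. Since $|(\I x)_s|_s\le c\int|x^r_s|_s\,dr$, Minkowski's inequality gives $\|\I x\|\le cT\sup_r\|x^r\|$. We may therefore define
\[
(\Lambda x)^\tau:=\Psi(\tau,x^\tau,\I x,x^T).
\]
For two such families, \eqref{eq:lip} and the linearity of $\I$ give
\begin{equation}\label{eq:contr}
\sup_\tau\|(\Lambda x)^\tau-(\Lambda\tilde x)^\tau\|_\B\le q\,\sup_\tau\|x^\tau-\tilde x^\tau\|_\B .
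\end{equation}

\noindent\textbf{(Existence)} Every $x\in C([0,T];\B)$ has a jointly measurable version, by a standard argument. Take step functions $x_j$ of $\tau$ with $\sup_\tau\|x^\tau_j-x^\tau\|_\B\le2^{-j}$. For each $\tau$, we have $Y^\tau_j\to Y^\tau$ uniformly a.s., and $Z^\tau_j\to Z^\tau$ a.e. The pointwise limits of the two components, set to zero where they do not exist, form the required version. By \eqref{eq:contr}, $\Lambda x$ does not depend on the version.

By Lemma~\ref{lem:frozen}, $\Psi$ is continuous in $\tau$ and Lipschitz in the input, uniformly in $\tau$. So $\Lambda$ maps the Banach space $C([0,T];\B)$ into itself. By \eqref{eq:contr} it has a fixed point $x$. The restrictions of the $x^\tau$ to $[0,\tau]$ lie in $\M^b$, and they solve \eqref{eq:main} by \eqref{eq:frozen}.

\medskip\noindent\textbf{(Membership in $\M^c$)} Under \eqref{eq:ext}, $w_s|Y^\tau_s|^2$ is nonincreasing for $s\ge\tau$. Hence $\|x^\tau\|_{*,\tau}=\|x^\tau\|_*$, which is continuous in $\tau$. The other two norms are continuous because, as $\tau'\to\tau$,
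\[
\|\mathbf 1_{[0,\tau']}x^{\tau'}-\mathbf 1_{[0,\tau]}x^\tau\|\le\|x^{\tau'}-x^\tau\|+\|(\mathbf 1_{[0,\tau']}-\mathbf 1_{[0,\tau]})x^\tau\|\to0 .
\]

\noindent\textbf{(Uniqueness)} Let $\tilde x\in\M^b$ be any solution, and continue it by \eqref{eq:ext}. This leaves the supremum norm unchanged and adds at most $\beta^{-1}\E[w_\tau|\xi^\tau|^2]$ to $\|\tilde x^\tau\|_\tau^2$. So $\tilde x$ becomes a bounded, jointly measurable family in $\B$. The uniqueness in Lemma~\ref{lem:frozen} gives $\Lambda\tilde x=\tilde x$, and \eqref{eq:contr} gives $\tilde x=x$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LPT}]
By \eqref{eq:mod}, $h$ is continuous in $\tau$ and $|h(\tau,s,\mathbf 0)|\le m_s:=|h(T,s,\mathbf 0)|+\theta(T)l_s$. The first summand has the integrability required in (A2) by hypothesis. So does the second, since
\[
\E\Big[\Big(\int\sqrt w\,l\,ds\Big)^2\Big]\le T\,\E\int wa\,ds\le\frac T\beta\,\E[w_T]<\infty .
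\]
Finally, $2+cT\le3\sqrt M$, so \eqref{eq:betaLPT} gives $\beta>12M>1+9M\ge1+(2+cT)^2$. Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ckls}]
Equation \eqref{eq:mv} has the form \eqref{eq:main} with $\xi^\tau=0$, $\phi=0$, $\varphi=\lambda$, and a generator that does not depend on $\tau$. Assumption (A1) holds with $u=0$ and $v=\sqrt a$. We may take $m$ to be a constant multiple of $V:=(1+R^2)^\kappa$. It therefore suffices to prove that $\E[w_T(\int V\,ds)^2]<\infty$. This is clear if $\kappa=0$, so let $\kappa>0$.

We use a standard exponential supermartingale. Fix $\eta>0$. By It\^o's formula, the drift of $V$ is at most $(\eta-2b\kappa)V+C_\eta$ for some constant $C_\eta\ge0$, and $d\langle V\rangle_t\le4\kappa^2\sigma^2V_t\,dt$. Let $\ell_\eta>0$ solve
\[
\ell_\eta'=(\eta-2b\kappa)\ell_\eta+2\kappa^2\sigma^2,\qquad\ell_\eta(0)=\eta .
\]
With $C:=C_\eta/\min_{[0,T]}\ell_\eta$, the positive process $\exp(V_t/\ell_\eta(t)-Ct)$ has nonpositive drift, so it is a supermartingale. As $\eta\downarrow0$, $\ell_\eta$ converges uniformly to the nondecreasing function $\ell$. Hence
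\[
\sup_{t\le T}\E\big[e^{\mu V_t}\big]<\infty\qquad\text{whenever }\mu\ge0\text{ and }\mu\,\ell(T)<1 .
\]
In particular, $\int V\,ds$ has moments of all orders. Since $a\le\varrho^2\delta^2V$, Jensen's inequality and \eqref{eq:ckls} give, for some $r>1$,
\[
\E[w_T^r]\le\frac1T\int\E\big[e^{r\beta\varrho^2\delta^2TV_t}\big]dt<\infty .
\]
H\"older's inequality completes the proof.
\end{proof}

\end{document}
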